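# Directed Multicut by One-Step Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Gupta's theorem that MINIMUM DIRECTED MULTICUT has a deterministic polynomial-time $O(\sqrt n)$-approximation. We round the linear program in one step, using one random radius and an independent random height at each vertex, and no charging argument is needed. The same rounding proves his other result: if all capacities are at least 1, there is a multicut of capacity $O(F^2)$, where $F$ is the value of the maximum multiflow.

## 1 Introduction

Let $G=(V,A)$ be a directed network with $n$ vertices, rational capacities $u_e\ge 0$, and terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$ with $s_i\ne t_i$. A *multicut* is a set $M\subseteq A$ that meets every directed $s_i$-$t_i$ path, for every $i$. MINIMUM DIRECTED MULTICUT asks for a multicut of least capacity $u(M)=\sum_{e\in M}u_e$. We write $F$ for the value of the maximum multiflow between the terminal pairs.

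Cheriyan, Karloff and Rabani [5] gave an $O(\sqrt{n\log n})$-approximation, and found multicuts of capacity $O(F^2\log n)$ when all capacities are at least 1. Gupta [7] removed both logarithms. Longer arguments have since lowered the ratio to $\tilde O(n^{11/23})$ [1] and to $n^{1/3+o(1)}$ [2]. Our aim is a simpler proof of Gupta's two bounds, which we obtain in the following form.

**Theorem 1.1.** *If $u_e\ge1$ for every arc $e$, a multicut of capacity at most $48F^2$ can be found in deterministic polynomial time.*

**Theorem 1.2.** *For arbitrary nonnegative capacities, a multicut within a factor $3\lceil 2\sqrt n\,\rceil$ of the optimum can be found in deterministic polynomial time.*

The simplest earlier proofs we know are Gupta's own and a streamlined version sketched by Bodwin and Samborska [2, Section 2.2] for vertex cuts with unit costs and uniform lengths. Both separate the pairs one after another, following the part of the shrinking graph that lies between the current pair. They bound how often an arc or vertex can lie in that part, by charging each occurrence to ancestors or descendants that it loses.

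Our rounding has no such sequence of graphs. It cuts arcs leaving balls of one common radius, and a test on the heights along a fixed shortest path decides which of those arcs to take. The output is a multicut because a certain function has a maximum. Its cost comes from one telescoping product, which replaces the subnetworks, counters, potential function and disjoint witness paths of [7].

Several ingredients are borrowed. As in [7], we discard long arcs first and cut in the middle third of the distance. A common radius combined with random priorities is due to Călinescu, Karloff and Rabani [3]. Chekuri and Madan [4] use a common radius for directed multicut, with a guarantee that depends on the demand graph. Comparing distances after random additive shifts is the idea of Miller, Peng and Xu [8], and capped shifts appear in [6]. Our heights refine the familiar sampling of vertices to hit long shortest paths [9]. What we add is the test along shortest paths, together with a height distribution that avoids the logarithm lost by plain sampling.

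Section 2 gives the rounding and deduces Theorem 1.1. Section 3 deduces Theorem 1.2 from the same rounding.

## 2 Rounding Flows to Cuts

The standard relaxation of the problem is

$$\text{(LP)}\qquad \min\sum_e u_ex_e\quad\text{subject to}\quad \sum_{e\in P}x_e\ge1\ \text{ for all $i$ and all $s_i$-$t_i$ paths $P$},\qquad x\ge0 .$$

It can be solved in polynomial time, and its dual is the maximum multiflow problem. Its value is therefore $F$, and every multicut has capacity at least $F$. Fix an optimal solution $x$; we may assume that $x_e\le 1$ for all $e$.

We will apply the following procedure to a multiple of $x$.

**Algorithm I:** The input is a network on $n$ vertices, arc lengths $y_e\in[0,1]$, and an integer $m\ge2$. Let $d(w,a)$ be the distance from $w$ to $a$. Whenever it is finite, fix a simple shortest path $P(w,a)$.

Choose a radius $r$ uniformly from $[m,2m]$. Independently, give each vertex $z$ a *height* $h(z)\in\{2,\dots,m\}$ with
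$$\Pr[h(z)\ge j]=2/j\qquad(2\le j\le m).$$
Say that $w$ *leads* a path $w=z_0,z_1,\dots,z_p$ if $h(z_i)\le h(w)+i$ for all $i$. Say that $w$ *cuts* an arc $(a,b)$ if
$$d(w,a)\le r<d(w,b)\qquad\text{and}\qquad w\text{ leads }P(w,a).$$
Output the set $M$ of arcs that are cut by some vertex.

**Lemma 2.1.** *For every choice of $r$ and $h$, if $d(s,t)\ge3m$ then $M$ meets every $s$-$t$ path.*

*Proof.* Let $Q$ be an $s$-$t$ path. Call $z$ a *candidate* if $d(z,q)\le r$ for some vertex $q$ of $Q$. Every candidate can reach $t$. Choose a candidate $w$ that maximizes $d(w,t)+h(w)$.

Since $s$ is a candidate, $d(w,t)\ge d(s,t)+h(s)-h(w)>2m\ge r$. So $Q$ comes within distance $r$ of $w$ but ends farther away, and it has an arc $(a,b)$ with $d(w,a)\le r<d(w,b)$.

Write $P(w,a)=z_0,\dots,z_p$. Each $z_i$ is a candidate, because $d(z_i,a)\le d(w,a)\le r$. By the choice of $w$, and since arcs have length at most 1,
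$$d(z_i,t)+h(z_i)\ \le\ d(w,t)+h(w)\ \le\ i+d(z_i,t)+h(w).$$
Thus $w$ leads $P(w,a)$, and so it cuts $(a,b)$. ∎

**Lemma 2.2.** *A fixed simple path with at least $m$ arcs is led by its first vertex with probability at most $4/m$.*

*Proof.* The first vertex has height $m$ with probability $2/m$. For $2\le j<m$, it has height $j$ with probability $\frac2j-\frac2{j+1}=\frac2{j(j+1)}$. In that case it leads only if the next $m-j-1$ vertices have heights less than $j+2,\,j+3,\dots,m$ respectively. This happens with probability
$$\prod_{l=j+2}^{m}\frac{l-2}{l}=\frac{j(j+1)}{m(m-1)}.$$
Each of the $m-2$ values $j<m$ therefore contributes at most $\frac{2}{m(m-1)}$, and the total is at most $4/m$. ∎

**Lemma 2.3.** *The output of Algorithm I has expected capacity at most $\frac{4n}{m^2}\sum_eu_ey_e$. A choice of $r$ and $h$ meeting this bound can be found deterministically, in time polynomial in $m$ and the input size.*

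*Proof.* Fix a vertex $w$ and an arc $e=(a,b)$. Since $d(w,b)\le d(w,a)+y_e$, the event $d(w,a)\le r<d(w,b)$ has probability at most $y_e/m$. If this event is possible at all, then $d(w,a)>m-1$, so $P(w,a)$ has at least $m$ arcs. The heights are independent of $r$, so by Lemma 2.2, $w$ cuts $e$ with probability at most $4y_e/m^2$. Summing over $w$ and $e$ gives
$$\mathbb E[Z]\le\frac{4n}{m^2}\sum_eu_ey_e,\qquad\text{where }\ Z=\sum_e u_e\cdot\#\{w: w\text{ cuts }e\}\ \ge\ u(M).$$

To derandomize, apply the method of conditional expectations to $Z$, fixing first $r$ and then the heights one by one. The only radii to try are $m$ and the distances that lie in $[m,2m]$. The conditional expectations can be computed exactly: whichever heights have been fixed, $w$ leads $w=z_0,\dots,z_p$ with probability $\sum_j\Pr[h(w)=j]\prod_{i\ge1}\Pr[h(z_i)\le j+i]$. ∎

**Proof of Theorem 1.1:** If no $s_i$ can reach its $t_i$, output the empty set. Otherwise $F\ge1$ and $n\ge2$. Take $m=n$ and give each arc $e$ length $3nx_e$, so that every terminal pair is at distance at least $3m$.

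Subdivide $e$ into $\max(1,\lceil 3nx_e\rceil)$ arcs of equal length, each of capacity $u_e$. All lengths are now at most 1, and the sum of capacity times length is $3nF$. The new network has polynomial size because $x_e\le1$. It has at most $n(1+3F)$ vertices because $\sum_ex_e\le\sum_eu_ex_e=F$.

Run the deterministic version of Algorithm I on this network, and delete every original arc that has a piece in the output. By Lemmas 2.1 and 2.3, this gives a multicut of capacity at most
$$\frac{4n(1+3F)}{n^2}\cdot 3nF=12F(1+3F)\le48F^2.\qquad∎$$

## 3 The approximation algorithm

With arbitrary capacities, subdivision could create too many vertices, so we delete the long arcs instead.

**Algorithm II:** Put $m=\lceil2\sqrt n\,\rceil$ and $y=3mx$. Delete every arc with $y_e>1$. Run the deterministic version of Algorithm I on the remaining network, and delete its output as well.

**Theorem 3.1.** *The arcs deleted by Algorithm II form a multicut of capacity at most $3\lceil2\sqrt n\,\rceil F$.*

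*Proof.* Every terminal pair is at distance at least $3m$ under $y$, and the first deletion cannot shorten distances. By Lemma 2.1, the result is a multicut.

The first deletion costs at most $\sum_{e:\,y_e>1}u_ey_e$. Since $4n\le m^2$, Lemma 2.3 shows that the second costs at most $\sum_{e:\,y_e\le1}u_ey_e$. These two sums add up to $3mF$. ∎

Since $F$ is a lower bound on the optimum, Theorem 1.2 follows.
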